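# Nadir Values of Spanning Tree Problems: The Worst-Case Error of Supported Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ehrgott and Tenfelde-Podehl compute the Nadir point of a problem with $Q$ criteria from the complete Pareto sets of its subproblems with $Q-1$ criteria. We determine how much is lost if their method is restricted to supported solutions, for spanning tree problems and more generally for the bases of a matroid. For fixed $Q$ the restricted method runs in polynomial time. For fixed $Q\ge3$ and weights in $\{0,\dots,W\}$, $W\ge2$, its worst-case additive error is $\Theta(W^{Q-1})$. The upper bound does not depend on the size of the graph or matroid, and the lower bound is attained by spanning tree problems. The proof rests on a proximity theorem of optimal order: for fixed $Q$, if all criteria but one have weights in $\{0,\dots,W\}$, then every Pareto optimal basis is within $O(W^{Q-1})$ exchanges of a supported one.

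## 1 Introduction

Let $M$ be a matroid on a set $E$ of $n$ elements, with set of bases $\mathcal B$ and closure operator $\operatorname{cl}$. The main example is the set of spanning trees of a connected graph, where parallel edges are allowed. Given weights $f^1,\dots,f^Q:E\to\mathbb R$, we write $f^q(B)=\sum_{e\in B}f^q(e)$ and study
$$\min\ \big(f^1(B),\dots,f^Q(B)\big)\quad\text{subject to } B\in\mathcal B. \tag{MOP}$$
Omitting criterion $q$ gives the subproblem (MOP($q$)), whose objective vector we denote by $f^{-q}$. Inequalities between vectors are componentwise.

**Definition 1** *A basis $B'$ dominates $B$ if $f(B')\le f(B)$ and $f(B')\neq f(B)$. A basis is Pareto optimal if no basis dominates it. It is supported if it minimizes $\sum_q\lambda_qf^q$ over $\mathcal B$ for some $\lambda_1,\dots,\lambda_Q>0$.*

**Definition 2** *The Nadir point $y^N$ and its supported estimate $\tilde y^S$ are given by*
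$$y^N_q=\max\{f^q(B):B\text{ Pareto optimal}\},\qquad \tilde y^S_q=\max\{f^q(B):B\text{ supported}\}.$$

Supported bases are Pareto optimal, so $\tilde y^S\le y^N$. The vector $\tilde y^S$ is the Nadir point of the linear relaxation of (MOP) over the base polytope.

**Definition 3** *Let $W$ be a positive integer. A criterion has range $W$ if all its weights belong to $\{0,1,\dots,W\}$.*

Ehrgott and Tenfelde-Podehl [3] obtain $y^N$ by solving the problems (MOP($q$)) completely. Their running example is a spanning tree problem with three criteria and small integer weights. For the bicriteria subproblems they point to the two phases method [15], which first solves weighted sum problems and then searches for the remaining Pareto optimal solutions. For spanning trees all the difficulty lies in the second phase. We ask how far their algorithm can be improved by leaving that phase out.

The answer is as follows. Let $Q\ge3$, let criterion $j$ have range $W_j$, and number the first $Q-1$ criteria so that $W_{Q-1}$ is the largest of their ranges. Then
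$$(W_1\cdots W_{Q-2}-1)\,W_Q\ \le\ \sup\,\big(y^N_Q-\tilde y^S_Q\big)\ \le\ K_{Q-2}\,W_1\cdots W_{Q-2}\,W_Q, \tag{1}$$
where
$$K_m:=4(m+1)^3(4m+3)^m .$$
The supremum may be taken over all graphs or over all matroids with weights in these ranges. Thus the error stays bounded as the graph grows, although the objective values themselves can grow linearly.

Section 2 reviews earlier work. Section 3 proves both inequalities in (1) and describes the algorithm. Section 4 gives consequences for exact computation.

## 2 Computing and Estimating Nadir Values

### 2.1 Exact Methods

The following fact underlies Theorem 3 of [3]. It will save one factor in the upper bound of (1), so we include the short proof.

**Lemma 1** *If $A$ is Pareto optimal and $f^q(A)=y^N_q$, then $A$ is Pareto optimal for (MOP($q$)).*

**Proof:** Suppose that $B$ dominates $A$ in (MOP($q$)). Choose a Pareto optimal basis $B'$ of (MOP) with $f(B')\le f(B)$. Then $f^q(B')\le y^N_q=f^q(A)$, so $B'$ dominates $A$ in (MOP). This is a contradiction. □

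Later exact methods for discrete problems include [11, 13, 16]. They search the objective space by solving constrained integer programs and do not come with polynomial time bounds.

### 2.2 Pay-Off Tables and Related Estimates

Among the estimates discussed in [3] are the maximum over all feasible solutions ($\tilde y^{max}$), over the lexicographic optima ($\tilde y^{lex}$), over the pay-off table ($\tilde y^{PT}$), and over the Nadir points of the subproblems ($\tilde y^{Q-1}$). None of these four satisfies a bound like (1).

**Example 1** Take a path with $k$ edges and replace each edge by four parallel edges with weights
$$(0,3,0),\quad(3,0,0),\quad(1,1,1),\quad(3,3,2).$$
No Pareto optimal tree uses an edge of the last kind. The tree consisting of the edges of the third kind minimizes $2f^1+2f^2+f^3$. Hence $y^N_3=\tilde y^S_3=k$.

Every tree that minimizes a single criterion has $f^3=0$. Therefore $\tilde y^{lex}_3=\tilde y^{PT}_3=\tilde y^{Q-1}_3=0$, while $\tilde y^{max}_3=2k$.

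### 2.3 Supported Solutions and Proximity

Bazgan et al. [1] study how well supported solutions approximately dominate all other solutions. Such guarantees do not bound the Nadir point from above, since the approximating solution may be far better in the criterion of interest. For bicriteria matroid problems in which one criterion has range 1, all Pareto optimal bases are supported, see Gorski, Klamroth and Sudhoff [7]. For general weights, the Pareto optimal spanning trees need not even be connected by single edge exchanges [2].

The closest earlier results are proximity theorems. Eisenbrand and Weismantel [5] consider integer programs with bounds on the variables and $m$ equations whose coefficients have absolute value at most $W$. Using the Steinitz lemma, they bound the distance between continuous and integer optima by $m(2mW+1)^m$. Their argument applies subsets of unit changes independently, which is not possible for the exchanges of a general matroid.

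Eisenbrand, Rohwedder and Węgrzycki [4] prove sensitivity and proximity bounds of the form $(mW)^{O(m)}$ for bases with a prescribed $m$-dimensional weight. This suggests that some bound independent of $n$ should hold in (1). However, their exponent is a multiple of $m$, and their bounds concern feasibility, so every criterion would have to be counted as a constraint. Related questions for weights in a finite group are studied in [9, 12].

Theorem 1 below has exponent exactly $m$ and allows an additional arbitrary cost function. It finds a nearby optimum of *some* weighted sum, whereas [4, 5] compare with a prescribed solution. For Nadir values this is all that is needed.

## 3 The Error of the Supported Estimate

### 3.1 Theoretical Results

Fix positive integers $m,W_1,\dots,W_m$ and put $P=W_1\cdots W_m$. On $\mathbb R^m$ we use the norm $\|x\|=\max_j|x_j|/W_j$. Let
$$D=\{x\in\mathbb Z^m:\|x\|\le1\},\qquad \Omega=\{x\in\mathbb Z^m:\|x\|\le 2m+1\}.$$
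Then $|\Omega|\le(4m+3)^mP$. We use two classical results.

- **The Steinitz lemma**, with the constant of [8]. For any norm on $\mathbb R^m$, a finite sequence of vectors of norm at most 1 and with sum zero can be reordered so that all partial sums have norm at most $m$.
- **Kakutani's theorem** [10]. Let $\Lambda\subset\mathbb R^m$ be nonempty, compact and convex. If $\Phi$ assigns a nonempty convex subset of $\Lambda$ to each point of $\Lambda$ and has a closed graph, then $\lambda\in\Phi(\lambda)$ for some $\lambda\in\Lambda$.

The proof has three parts. We first show that if no selection from given sets of vectors sums to zero, then all but $O(P)$ of the vectors lie in an open halfspace. We then associate such sets with a basis and a weighted sum. Finally, a fixed point argument selects the weighted sum.

**Lemma 2** *Let $0\in X\subseteq\Omega$, and for $S\subseteq D$ put $V(S)=((X+S)\cap\Omega)\setminus X$. There is a vector $u\in\mathbb R^m$ such that*
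$$|V(S)|\ge|S|/3$$
*for every $S\subseteq D$ which satisfies $X\cap(-S)=\emptyset$ and $u\cdot s\le0$ for all $s\in S$.*

**Proof:** Call $S\subseteq D$ *slow* if $X\cap(-S)=\emptyset$ and $|V(S)|<|S|/3$. Let $\sigma(S)$ be the sum of the elements of $S$. It suffices to find $u$ with $u\cdot\sigma(S)>0$ for all slow sets $S$.

Suppose there is no such $u$. Then $0$ lies in the convex hull of the integer vectors $\sigma(S)$ with $S$ slow. So there are slow sets $S_1,\dots,S_k$, $k\ge1$, and positive integers $n_i$ with $\sum_in_i\sigma(S_i)=0$.

For each $i$ take $n_i$ copies of every element of $S_i$. By the Steinitz lemma, these vectors are the steps of a closed walk whose points all have norm at most $m$. Consider the translates of this walk by all $z\in\mathbb Z^m$ with $\|z\|\le m+1$. Each translate stays in $\Omega$ and enters $X$ exactly as often as it leaves $X$. We count both events over all translates.

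*Exits.* Fix a step contributed by $S_i$. Its translates have distinct end points, and a translate that leaves $X$ ends in $V(S_i)$. Hence the number of exits is at most
$$\sum_in_i|S_i|\,|V(S_i)|<\frac13\sum_in_i|S_i|^2 .$$

*Entries.* For a slow set $S$, let $a(S)$ be the number of arcs $x\to x+s$ with $s\in S$, $x\notin X$, $x+s\in X$, and at least one end in $D$. For $s\in S\cap X$ and $s'\in S$, the path
$$-s'\ \longrightarrow\ s-s'\ \longrightarrow\ s$$
starts outside $X$ and ends in $X$. So one of its two arcs is counted by $a(S)$. A given arc is the first arc of at most one such path and the second arc of at most one. Since $0\in X$, we have $S\setminus X\subseteq V(S)$, and therefore
$$a(S)\ge\tfrac12|S\cap X|\,|S|>\tfrac13|S|^2 .$$
An arc $x\to x+s$ with an end in $D$ is obtained from any step $s$ of the walk by a translation of norm at most $m+1$. Hence the number of entries is at least $\sum_in_ia(S_i)>\frac13\sum_in_i|S_i|^2$.

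The two counts contradict each other. □

The next proof lets a set of partial sums grow step by step, a technique that goes back to Erdős and Heilbronn [6].

**Lemma 3** *Let $(S_i)_{i\in I}$ be a finite family of subsets of $D$. Assume that $\sum_{i\in J}s_i\ne0$ whenever $\emptyset\neq J\subseteq I$ and $s_i\in S_i$ for $i\in J$. Then there is a vector $u\in\mathbb R^m$ such that at most*
$$L:=3(m+1)^2|\Omega|$$
*pairs $(i,s)$ with $s\in S_i$ satisfy $u\cdot s\le0$.*

**Proof:** Call a set of at most $m+1$ pairs $(i,s)$ *balanced* if the convex hull of its vectors $s$ contains $0$. Let $\mathcal C_0$ be a maximal family of pairwise disjoint balanced sets. By Carathéodory's theorem, the vectors of the pairs not covered by $\mathcal C_0$ do not have $0$ in their convex hull. So they all satisfy $u\cdot s>0$ for some $u$. It remains to show that $|\mathcal C_0|\le3(m+1)|\Omega|$.

Start with $\mathcal C=\mathcal C_0$, $X=\{0\}$, and no index marked. We maintain two properties:

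- $0\in X\subseteq\Omega$, and every point of $X$ is a possibly empty sum $\sum_{i\in J}s_i$, where $s_i\in S_i$ and $J$ consists of marked indices;
- no member of $\mathcal C$ contains a pair with a marked index.

Suppose $\mathcal C\ne\emptyset$. Let $T_i$ be the set of those $s$ for which $(i,s)$ belongs to a member of $\mathcal C$. The two properties and the hypothesis give $X\cap(-T_i)=\emptyset$. Let $u'$ be the vector that Lemma 2 provides for $X$, and put $T_i^-=\{s\in T_i:u'\cdot s\le0\}$. Every balanced set contains a pair with $u'\cdot s\le0$, so
$$\sum_i|T_i^-|\ \ge\ |\mathcal C|\ \ge\ \frac1{m+1}\sum_i|T_i| .$$
Choose $i$ with $T_i\neq\emptyset$ and $|T_i^-|\ge|T_i|/(m+1)$. Mark $i$, replace $X$ by $X\cup V(T_i^-)$, and delete from $\mathcal C$ all members containing a pair with index $i$.

Both properties are preserved. The family $\mathcal C$ loses between 1 and $|T_i|$ members, while $X$ gains at least $|T_i|/(3(m+1))$ points. We repeat this until $\mathcal C$ is empty. Since $X\subseteq\Omega$ throughout, $|\mathcal C_0|\le3(m+1)|\Omega|$. □

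We now return to matroids. Let $w=(w^1,\dots,w^m)$ consist of criteria with ranges $W_1,\dots,W_m$, and let $c:E\to\mathbb R$ be arbitrary. For $\lambda\in\mathbb R^m$ put $c_\lambda=c+\lambda\cdot w$. For $g\in G:=\prod_j\{0,\dots,W_j\}$ put $E_g=\{e\in E:w(e)=g\}$. Fix a basis $A$.

**Definition 4** *A pair $(e,g)\in A\times G$ is a move at $\lambda$ if*
$$e\in\operatorname{cl}\{b\in A\cup E_g:\ c_\lambda(b)<c_\lambda(e)\}.$$
*Its displacement is $g-w(e)\in D$. The set of moves at $\lambda$ is denoted by $\Sigma(\lambda)$. An element of $E$ is tied at $\lambda$ if another element has the same value of $c_\lambda$.*

A move specifies the weight of the entering element but not the element itself. This is what allows moves to be combined. The idea of finding a sumset among the weights of bases, by contracting elements one at a time and recording which classes $E_g$ span them, comes from the work of Schrijver and Seymour [14]. Here the order of the elements is dictated by $c_\lambda$.

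**Proposition 1** *The following hold for every $\lambda\in\mathbb R^m$.*

*i) Let $(e_1,g_1),\dots,(e_k,g_k)\in\Sigma(\lambda)$, where $k\ge1$ and the $e_i$ are distinct. Then there is a basis $A'$ with $c_\lambda(A')<c_\lambda(A)$ and $w(A')=w(A)+\sum_i(g_i-w(e_i))$.*

*ii) Every $(e,g)\in\Sigma(\lambda)$ satisfies $\lambda\cdot(g-w(e))<R$, where $R:=\max_Ec-\min_Ec$.*

*iii) $\Sigma(\lambda')\supseteq\Sigma(\lambda)$ for all $\lambda'$ sufficiently close to $\lambda$.*

*iv) If at most $t$ elements are tied at $\lambda$, then some basis $B$ minimizing $c_\lambda$ satisfies $|A\setminus B|\le|\Sigma(\lambda)|+t|G|$.*

**Proof:**

i) Number the moves so that $c_\lambda(e_1)\ge\dots\ge c_\lambda(e_k)$, and replace $e_1,\dots,e_k$ in this order. When $e_i$ is reached, the current basis $J$ still contains $e_i$ and all strictly cheaper elements of $A$. Since $e_i\notin\operatorname{cl}(J-e_i)$, Definition 4 gives an element $b\in A\cup E_{g_i}$ with $c_\lambda(b)<c_\lambda(e_i)$ and $b\notin\operatorname{cl}(J-e_i)$. Such an element cannot belong to $A$, so $w(b)=g_i$. We continue with the basis $J-e_i+b$.

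ii) The proof of i) gives $b\in E_g$ with $c_\lambda(b)<c_\lambda(e)$. Hence $\lambda\cdot(g-w(e))<c(e)-c(b)\le R$.

iii) The finitely many strict inequalities $c_\lambda(b)<c_\lambda(e)$ persist near $\lambda$.

iv) Fix a linear order of $E$ along which $c_\lambda$ is nondecreasing. Let $B$ and $B_g$ be the results of the greedy algorithm on $E$ and on $A\cup E_g$. Both are bases of $M$, and $B$ minimizes $c_\lambda$. An element of $B\cap E_g$ is not spanned by its predecessors in $E$, so it belongs to $B_g$. Therefore
$$|A\setminus B|=\sum_g|(B\setminus A)\cap E_g|\le\sum_g|B_g\setminus A|=\sum_g|A\setminus B_g| .$$
Every $e\in A\setminus B_g$ is spanned by its predecessors in $A\cup E_g$. If $e$ is not tied, these are strictly cheaper than $e$, so $(e,g)\in\Sigma(\lambda)$. □

**Theorem 1** *Let $M$ be a matroid, let $w^1,\dots,w^m$ have ranges $W_1,\dots,W_m$, and let $c:E\to\mathbb R$.*

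*i) Suppose that $A$ minimizes $c$ among the bases $A'$ with $w(A')=w(A)$. Then there are $\lambda\in\mathbb R^m$ and a basis $B$ minimizing $c+\lambda\cdot w$ over $\mathcal B$ such that*
$$|A\setminus B|\le K_m\,W_1\cdots W_m .$$

*ii) If $A$ minimizes $c$ among the bases $A'$ with $w(A')\le w(A)$, then the same holds with $\lambda\ge0$.*

**Proof:**

i) Assume first that the numbers $c(e)$, $e\in E$, are linearly independent over $\mathbb Q$.

*Ties.* At any $\lambda$, at most $2m$ elements are tied. Otherwise the graph of tied pairs contains a forest with $m+1$ edges $e_ie_i'$. There are rational numbers $\alpha_i$, not all zero, with $\sum_i\alpha_i(w(e_i)-w(e_i'))=0$. The ties then give
$$\sum_i\alpha_i\big(c(e_i)-c(e_i')\big)=0. \tag{2}$$
Since the edges form a forest, (2) is a nontrivial rational relation among the numbers $c(e)$, which is excluded.

*One direction for each set of moves.* Let $\mathcal S$ be the finite collection of all sets $\Sigma(\lambda)$. For $\Sigma\in\mathcal S$ and $e\in A$ put $S_e=\{g-w(e):(e,g)\in\Sigma\}$. These sets satisfy the hypothesis of Lemma 3. Indeed, by Proposition 1 i), a selection with sum zero would give a basis $A'$ with $w(A')=w(A)$ and $c(A')<c(A)$.

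Scaling the vector given by Lemma 3, we obtain $u(\Sigma)\in\mathbb R^m$ such that
$$u(\Sigma)\cdot(g-w(e))\ge R\quad\text{for all but at most $L$ moves }(e,g)\in\Sigma. \tag{3}$$

*The fixed point.* On $\Lambda=\operatorname{conv}\{u(\Sigma):\Sigma\in\mathcal S\}$ define
$$\Phi(\lambda)=\operatorname{conv}\{u(\Sigma):\ \Sigma\in\mathcal S,\ \Sigma\supseteq\Sigma(\lambda)\}.$$
These sets are nonempty, compact and convex. By Proposition 1 iii), $\Phi(\lambda')\subseteq\Phi(\lambda)$ for $\lambda'$ near $\lambda$, so $\Phi$ has a closed graph. The theorems of Kakutani and Carathéodory give a point $\lambda$ and sets $\Sigma_0,\dots,\Sigma_m\in\mathcal S$, all containing $\Sigma(\lambda)$, such that
$$\lambda\in\operatorname{conv}\{u(\Sigma_0),\dots,u(\Sigma_m)\}.$$
By Proposition 1 ii), each move in $\Sigma(\lambda)$ violates the inequality in (3) for at least one $\Sigma_i$. Hence $|\Sigma(\lambda)|\le(m+1)L$. Since $|G|\le2^mP$, Proposition 1 iv) gives a basis $B$ minimizing $c_\lambda$ with
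$$|A\setminus B|\le3(m+1)^3(4m+3)^mP+2m\,2^mP\le K_mP .$$

*General costs.* Choose functions $c^{(k)}\to c$ with rationally independent values, such that $c^{(k)}<c$ on $A$ and $c^{(k)}>c$ outside $A$. Then $A$ satisfies the hypothesis for every $c^{(k)}$. Along a subsequence, the argument above yields the same basis $B$. The set
$$\{c'\in\mathbb R^E:\ B\text{ minimizes }c'+\lambda\cdot w\text{ for some }\lambda\}$$
is a projection of a polyhedron and is therefore closed. Hence it contains $c$.

ii) For each $j$, add to $M$ more than $K_mP$ direct summands, each consisting of two parallel elements. Both elements have cost 0, and their weights are $0$ and the $j$th unit vector. Extend $A$ by all new elements of weight 0. The extended basis satisfies the hypothesis of i), which gives a vector $\lambda$ and a basis $B^+$ of the extended matroid.

If $\lambda_j<0$, then $B^+$ contains all new elements whose weight is the $j$th unit vector. This contradicts the distance bound. Hence $\lambda\ge0$, and $B=B^+\cap E$ is as required. □

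We can now prove the upper bound in (1). Two of the criteria need not be integral, and one of these is unrestricted.

**Theorem 2** *Consider (MOP) on any matroid, with $Q\ge3$. Let $f^1,\dots,f^{Q-2}$ have ranges $W_1,\dots,W_{Q-2}$, let $f^{Q-1}$ be arbitrary, and let the weights of $f^Q$ lie in $[0,W_Q]$. Then*
$$0\le y^N_Q-\tilde y^S_Q\le K_{Q-2}\,W_1\cdots W_{Q-2}\,W_Q .$$

**Proof:** Put $m=Q-2$ and $w=(f^1,\dots,f^m)$. Let $A$ be Pareto optimal with $f^Q(A)=y^N_Q$, and let $A'$ be a basis with $w(A')\le w(A)$. By Lemma 1, either $f^{Q-1}(A')>f^{Q-1}(A)$ or $f^{-Q}(A')=f^{-Q}(A)$. In the second case $f^Q(A')\ge f^Q(A)$.

For sufficiently small $\epsilon>0$ it follows that $A$ minimizes
$$c=f^{Q-1}+\epsilon\,(f^1+\dots+f^m+f^Q)$$
among all such bases $A'$. Theorem 1 ii) gives $\lambda\ge0$ and a basis $B$ minimizing $c+\lambda\cdot w$ with $|A\setminus B|\le K_mP$. Every criterion has a positive coefficient in $c+\lambda\cdot w$, so $B$ is supported. Therefore
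$$y^N_Q-\tilde y^S_Q\le f^Q(A)-f^Q(B)\le|A\setminus B|\,W_Q\le K_mP\,W_Q .$$
□

For three criteria with ranges $W_1,W_2,W_3$, the error in the third Nadir value is at most $224\min(W_1,W_2)\,W_3$.

### 3.2 The Algorithm

The following procedure is the algorithm of [3] with each subproblem solved by weighted sums only. The omitted criterion breaks ties.

**Supported Estimate of the Nadir Point**

**Input:** A matroid, given by an independence test, and rational weights $f^1,\dots,f^Q$.
**Output:** The vector $\tilde y^S$.

For $q=1,\dots,Q$ perform the following steps.

**Step 1:** Form the hyperplanes $\lambda\cdot(f^{-q}(e)-f^{-q}(e'))=0$ for all pairs with $f^{-q}(e)\ne f^{-q}(e')$. Choose one point $\lambda$ in each open cell into which they divide the positive orthant of $\mathbb R^{Q-1}$.

**Step 2:** For each chosen $\lambda$, sort $E$ lexicographically by $(\lambda\cdot f^{-q},f^q)$ and compute the greedy basis $B_\lambda$.

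**Step 3:** Return the largest value $f^q(B_\lambda)$ as component $q$.

**Proposition 2** *The algorithm returns $\tilde y^S$. For fixed $Q$ it uses $O(n^{2(Q-2)})$ runs of the greedy algorithm and takes polynomial time.*

**Proof:** For $\lambda>0$, let $h(\lambda)$ be the least value of $f^q$ among the bases minimizing $\lambda\cdot f^{-q}$. The basis $B_\lambda$ attains $h(\lambda)$. It also minimizes $\lambda\cdot f^{-q}+\epsilon f^q$ for small $\epsilon>0$, so it is supported.

Conversely, let $B$ minimize $\lambda\cdot f^{-q}+\mu f^q$, where $\lambda>0$ and $\mu>0$. Comparing $B$ with a basis attaining $h(\lambda)$ gives $f^q(B)\le h(\lambda)$. Choose $\lambda'$ in an open cell and sufficiently close to $\lambda$. Every minimizer of $\lambda'\cdot f^{-q}$ then minimizes $\lambda\cdot f^{-q}$, so $h(\lambda')\ge h(\lambda)$. Since $h$ is constant on each open cell, the output is correct.

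Finally, $O(n^2)$ hyperplanes through the origin of $\mathbb R^{Q-1}$ form $O(n^{2(Q-2)})$ cells. These can be listed in polynomial time in fixed dimension. □

### 3.3 Examples

The next construction shows that Theorem 2 is best possible up to a factor depending only on $Q$, provided $W_1\cdots W_{Q-2}\ge2$. It uses a chain of divisibility conditions of the kind that is standard in lower bounds for integer programming.

**Theorem 3** *Let $Q\ge3$, and let $W_1,\dots,W_Q$ be positive integers with $W_{Q-1}\ge W_j$ for $j\le Q-2$. There is a spanning tree problem with these ranges such that*
$$y^N_Q-\tilde y^S_Q\ge(W_1\cdots W_{Q-2}-1)\,W_Q .$$

**Proof:** Let $m=Q-2$ and $P=W_1\cdots W_m$. We may assume $P\ge2$. With $\mathbf 1_j$ denoting the $j$th unit vector of $\mathbb Z^m$, define
$$v_0=-\mathbf 1_1,\qquad v_j=W_j\mathbf 1_j-\mathbf 1_{j+1}\quad(1\le j<m),\qquad v_m=W_m\mathbf 1_m .$$
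Then
$$\sum_{j=0}^mk_jv_j=0\quad\Longleftrightarrow\quad k_{j-1}=W_jk_j\ \text{ for }j=1,\dots,m. \tag{4}$$
Extend $v_j$ to
$$\hat v_j=\Big(v_j,\ -\sum_{i=1}^m(v_j)_i,\ -W_Q\Big)\in\mathbb Z^Q .$$
Coordinate $q$ of $\hat v_j$ has absolute value at most $W_q$. Write $\hat v_j=\hat v_j^+-\hat v_j^-$ for its decomposition into positive and negative parts.

The graph is a path in which every edge is doubled. For each $j=0,\dots,m$ there are $P-1$ pairs of parallel edges with weights $\hat v_j^-$ and $\hat v_j^+$. Let $A$ be the tree that takes the edge of weight $\hat v_j^-$ in every pair. A tree that switches $k_j$ pairs of type $j$ has objective vector $f(A)+\sum_jk_j\hat v_j$.

*The tree $A$ is Pareto optimal.* Every integer solution of (4) has $k_0=Pk_m$. So the only solution with $0\le k_j\le P-1$ for all $j$ is zero. For any tree other than $A$, the first $Q-1$ coordinates of $\sum_jk_j\hat v_j$ are therefore not all zero. Their sum is zero, so one of them is positive. Hence no tree dominates $A$.

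*Every supported tree is far from $A$.* The system (4) has a positive solution $k^*$, and
$$\sum_jk^*_j\hat v_j=\Big(0,\dots,0,-W_Q\sum_jk_j^*\Big).$$
For every positive $\lambda\in\mathbb R^Q$ there is thus a type $j$ with $\lambda\cdot\hat v_j<0$. A tree minimizing $\lambda\cdot f$ must switch all $P-1$ pairs of this type. Every switch, of any type, lowers $f^Q$ by $W_Q$. Consequently
$$\tilde y^S_Q\le f^Q(A)-(P-1)W_Q\le y^N_Q-(P-1)W_Q .$$
□

Theorems 2 and 3 together prove (1). The matroid assumption cannot simply be dropped.

**Example 2** Consider a shortest path problem on three internally disjoint $s$–$t$ paths with $k$ arcs each. The arcs of the three paths have weights $(0,3,0)$, $(3,0,0)$ and $(2,2,1)$, respectively. The third path is Pareto optimal. It is worse in every criterion than the average of the other two, so it is not supported. Hence $y^N_3-\tilde y^S_3=k$, although all criteria have range 3.

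## 4 Using Proximity in Exact Computation

Theorem 1 also limits how far from the supported solutions a second phase has to search.

**Corollary 1** *Consider (MOP) on any matroid, with $Q\ge2$. Let $f^1,\dots,f^{Q-1}$ have ranges $W_1,\dots,W_{Q-1}$, and let $f^Q$ have arbitrary real weights. For every Pareto optimal basis $A$ there is a supported basis $B$ with*
$$|A\setminus B|\le K_{Q-1}W_1\cdots W_{Q-1}.$$
*Under the same assumptions, distance at least $W_1\cdots W_{Q-1}-1$ can be necessary for spanning trees.*

**Proof:** Put $m=Q-1$ and $w=f^{-Q}$. A basis $A'$ with $w(A')\le w(A)$ satisfies $f^Q(A')>f^Q(A)$ or $f(A')=f(A)$. So Theorem 1 ii) applies to $c=f^Q+\epsilon\sum_{j<Q}f^j$ for small $\epsilon>0$, and the resulting basis is supported.

For the lower bound, take the instance of Theorem 3 with $m+2$ criteria. Replace its last two criteria by the single criterion $f^{m+1}+\epsilon f^{m+2}$. A tree $A'\ne A$ with $w(A')\le w(A)$ has $f^{m+1}(A')\ge f^{m+1}(A)+1$. Hence $A$ remains Pareto optimal for small $\epsilon>0$. Every supported tree of the new instance is supported in the old one, so it switches at least $P-1$ pairs. □

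For fixed ranges, this search can be carried out in polynomial time.

**Corollary 2** *Fix $Q\ge3$ and $W_1,\dots,W_{Q-2}$. Suppose that $f^1,\dots,f^{Q-2}$ have these ranges and that $f^{Q-1},f^Q$ have arbitrary integer weights given in binary. Then $y^N_Q$ can be computed exactly in polynomial time, for any matroid given by an independence test.*

**Proof:** Let $m=Q-2$, $w=(f^1,\dots,f^m)$ and $E=\{e_1,\dots,e_n\}$. Define
$$c(e_i)=f^{Q-1}(e_i)+\epsilon f^Q(e_i)+\epsilon^{i+1}.$$
Let $\beta\ne0$ be an integer vector whose entries are bounded by a constant. Then $\sum_e\beta_ec(e)$ is a nonzero polynomial in $\epsilon$ with integer coefficients of polynomial length. Choose $\epsilon>0$ of polynomial length so that every such polynomial has the sign of its lowest nonzero coefficient.

This choice has two consequences. First, a minimizer of $c$ over any set of bases minimizes $(f^{Q-1},f^Q)$ lexicographically over that set. Second, relation (2) cannot hold, since by Cramer's rule its coefficients can be taken to be integers bounded in terms of $m$ and the ranges. So at most $2m$ elements are tied at any $\lambda$.

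The hyperplanes $c_\lambda(e)=c_\lambda(e')$ divide $\mathbb R^m$ into $O(n^{2m})$ faces. On each face at most $(2m)!$ orders of $E$ are compatible with $c_\lambda$, and every optimal basis is greedy for one of them. We can therefore list all bases that minimize some $c_\lambda$. We then list all bases within $K_mP$ exchanges of these. The list has polynomial length.

By Theorem 1 i), the list contains a lexicographic minimizer of $(f^{Q-1},f^Q)$ for every attainable value of $w$. From it we read off the objective vectors of all Pareto optimal solutions of (MOP($Q$)), each with its least value of $f^Q$. These completed vectors belong to Pareto optimal solutions of (MOP). By Lemma 1, the largest of their last coordinates is $y^N_Q$. □

## 5 Conclusions

For spanning trees and matroids with integer weights in $\{0,\dots,W\}$, the algorithm of [3] can be restricted to weighted sums at the price of an additive error that does not depend on the size of the instance. For fixed $Q\ge3$ and $W\ge2$, the worst case of this error is $\Theta(W^{Q-1})$. The reduction to $Q-1$ criteria in [3] is what makes the exponent exact, since Corollary 1 alone would give $O(W^Q)$. No bound independent of size holds for the four estimates of Section 2.2, or for the supported estimate in shortest path problems.

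We have not determined the best constants. The upper bound is informative only when the rank exceeds $K_{Q-2}W_1\cdots W_{Q-2}$, and the degree of the polynomial in Corollary 2 depends on the ranges. For three criteria, the asymptotic coefficient of $W^2$ lies between 1 and 224. Its value, and the true dependence of the constant on $Q$, remain open.
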